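# Convex Games Whose Core Elements Are Gateaux Derivatives outside Small Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marinacci and Montrucchio showed that the core of a bounded, continuous, convex game on a standard Borel space is the weak* closed convex hull of the Gateaux derivatives of its Choquet integral at injective functions. We exhibit an explicit non-additive, totally monotone game in which every core element coincides with a single Frechet derivative outside a coalition of arbitrarily small measure. Yet its typical core element, in the sense of Baire, is an extreme point that is neither a derivative nor a mixture of derivatives. In this game, injective functions give norm approximation but not always exact coincidence. A second construction, which extends any given normalized finite convex game, gives exact coincidence outside small coalitions with Gateaux derivatives at injective functions. In contrast, for non-additive convex measure games $f\circ\mu$ with $f$ continuous, these derivatives are nowhere dense in the core in the variation norm.

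MSC: Primary 91A12; Secondary 28E10, 46A55, 49J50

## 1 Introduction

Shapley (1971) proved that the extreme points of the core of a finite convex game are its marginal vectors. Marinacci and Montrucchio (2002), henceforth MM, identified these vectors with derivatives of the Choquet integral. For a bounded, continuous, convex game $\nu$ on a standard Borel space, they obtained

$$core(\nu)=\overline{co}^{\,w^*}\{D\nu(X): X\in BI(\Sigma)\},\tag{1}$$

where $BI(\Sigma)$ is the set of bounded measurable injective functions. For smooth measure games they also showed that these derivatives are strongly exposed points of the core.

Eq. (1) does not say how the derivatives sit inside the core. In a finite non-additive game they form a very small part of it, they exhaust its extreme points, and their mixtures give all of it. One might hope to add these three properties to Eq. (1). We show that all three fail in a single elementary game.

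The players are the points of $\Omega=[0,1)^{\mathbb N}$, with the product Lebesgue measure $P$. A random player $\omega$ is matched with the partner $\omega'$ given by

$$\omega'_n=\omega_n+\xi_n/n \pmod 1,\qquad n\geq1,\tag{2}$$

where the $\xi_n$ are independent standard normal variables. The worth of a coalition is the probability that it contains both partners. We call this the *pair game*.

Our main result, Theorem 3, says that every core element of the pair game is *equal* to a Frechet derivative outside a coalition of arbitrarily small measure. It follows that, for this game,

$$core(\nu)=\overline{\{D\nu(X):X\in BI(\Sigma)\}}^{\;\|\cdot\|},\tag{3}$$

with no convex hull, and with the closure taken in the variation norm.

Theorem 5 shows that this result is sharp in three respects. First, the exceptional coalition cannot be null, even for extreme points: the typical core element is extreme and is not a mixture of derivatives. Second, the exceptional coalition cannot be fixed in advance. Third, the function $X$ cannot always be injective.

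The third obstruction does not apply to all convex games. Theorem 6 extends any normalized finite convex game to a convex game on $[0,1)$ in which exact agreement outside small coalitions is obtained at injective functions. Finally, Proposition 7 explains why the phenomenon is absent from the measure games that MM study. For a non-additive convex measure game given by a continuous function, the derivatives in Eq. (1) are nowhere dense in the core.

We know of no earlier non-additive convex game that satisfies even Eq. (3). The closest results, and the sources of the ideas that we borrow, are discussed in the Concluding Remarks.

Section 2 fixes the notation. Section 3 treats the pair game, and Section 4 treats the second construction and measure games. All proofs are in Section 6. The central one is that of Lemma 9. It first approximates a given allocation by ranking the players according to a score plus noise, where the noise is supplied by a remote coordinate of the players themselves. It then cancels the remaining error exactly, by adjusting the shares in matches with a small coalition.

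## 2 Preliminaries

Throughout, $(\Omega,\Sigma)$ is a standard Borel space, and all sets and functions are measurable. Elements of $\Sigma$ are called coalitions.

### 2.1 Set Functions

A *game* is a real function $\nu$ on $\Sigma$, or on a finite subalgebra, that vanishes at $\varnothing$. It is

- *convex* if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all $A,B$;
- *continuous* if $\nu(A_n)\to\nu(\Omega)$ when $A_n\uparrow\Omega$, and $\nu(A_n)\to0$ when $A_n\downarrow\varnothing$.

The space $B(\Sigma)$ of bounded functions carries the supremum norm. Bounded charges carry the variation norm, and $\langle X,m\rangle=\int X\,dm$. Two charges *agree on* $E$ if they coincide on all subsets of $E$. When a reference measure is given, we identify absolutely continuous measures with their densities, so that the variation norm is the $L^1$ norm.

### 2.2 Cores and Marginal Vectors

The core of $\nu$ is the convex, weak* compact set of bounded charges $m\ge\nu$ with $m(\Omega)=\nu(\Omega)$. A core element $m$ is *tight* on $A$ if $m(A)=\nu(A)$. If $\nu$ is convex, the sets on which $m$ is tight are closed under finite unions and intersections.

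On a finite algebra, an ordering of the atoms determines a maximal chain of initial segments. Its *marginal vector* is the charge that equals $\nu$ on this chain. By Shapley (1971), the marginal vectors of a finite convex game are exactly the extreme points of its core.

### 2.3 Choquet Integrals and Derivatives

For a bounded convex game, the Choquet integral of $X\ge0$ is $\nu(X)=\int_0^\infty\nu(X\ge t)\,dt$. It extends to $B(\Sigma)$ by $\nu(X+c)=\nu(X)+c\,\nu(\Omega)$. This functional is concave. We write $\partial\nu(X)$ for its superdifferential and $D\nu(X)$ for its Gateaux derivative. The derivative is a Frechet derivative if $\nu(X+Y)-\nu(X)-\langle Y,D\nu(X)\rangle=o(\|Y\|)$.

We use the following facts from MM (Lemmas 1, 3 and 23, and Theorem 5 with its proof).

**Lemma 1** *Let $\nu$ be a bounded convex game on $\Sigma$.*

*(i) For every chain, some core element is tight on all of its members. Moreover, $\nu(X)=\min_{m\in core(\nu)}\langle X,m\rangle$.*

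*(ii) $\partial\nu(X)$ is the set of minimizers in (i), and each of them is tight on $\{X\geq t\}$ for almost every $t$. The derivative $D\nu(X)$ exists if and only if $\partial\nu(X)$ is a singleton. It is then the unique minimizer, and hence an extreme point of the core.*

*(iii) If $\nu$ is continuous, its core elements are countably additive, and $D\nu(X)$ exists for all $X\in BI(\Sigma)$. The set $BI(\Sigma)$ is dense in $B(\Sigma)$.*

## 3 The Pair Game

Let $\Omega=[0,1)^{\mathbb N}$. Let $\omega$ have law $P$ and be independent of $(\xi_n)$, and define $\omega'$ by Eq. (2). Denote by $Q$ the law of $(\omega,\omega')$, and by $Q_\omega$ the law of $\omega'$ given $\omega$. The measure $Q$ is symmetric and both of its marginals are $P$. The pair game is

$$\nu(A)=Q(A\times A).$$

It is an average of two-player unanimity games. Hence it is totally monotone, and in particular convex. It is also bounded and continuous.

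For functions $X$ on $\Omega$ and $u$ on $\Omega\times\Omega$, set

$$\Delta X(\omega,\omega')=X(\omega')-X(\omega),\qquad Tu(\omega)=\int u(\omega,\omega')\,Q_\omega(d\omega').$$

A *transfer* is a function $\varphi:\Omega\times\Omega\to[-1,1]$ with $\varphi(\omega',\omega)=-\varphi(\omega,\omega')$. It gives $\omega$ the share $(1+\varphi)/2$ of the output of a match with $\omega'$. The resulting allocation $m_\varphi$ is the measure with $P$-density $1+T\varphi$.

We say that $X$ *has no ties* if $Q(\Delta X=0)=0$. Injective functions have no ties.

**Lemma 2** *Let $\nu$ be the pair game.*

*(i) $P(A)^2\le\nu(A)\le P(A)$ for all $A$, and the second inequality is strict if $0<P(A)<1$.*

*(ii) $core(\nu)=\{m_\varphi:\varphi\text{ is a transfer}\}$. In particular, $P\in core(\nu)$.*

*(iii) If $X\in B(\Sigma)$ has no ties, then $X$ has a continuous distribution under $P$, $\nu$ is Frechet differentiable at $X$, and $D\nu(X)=m_{\operatorname{sgn}\Delta X}$.*

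Such a derivative lets the players enter in decreasing order of $X$ and gives the whole output of each match to the partner who enters last. Our main result says that rules of this special form reproduce any core allocation exactly, for all but a small fraction of the players.

**Theorem 3** *Let $\nu$ be the pair game, $m\in core(\nu)$ and $\varepsilon>0$. There exist a function $X\in B(\Sigma)$ with no ties and a coalition $E$ with $P(E)>1-\varepsilon$ such that the Frechet derivative $D\nu(X)$ agrees with $m$ on $E$.*

**Corollary 4** *The pair game satisfies Eq. (3), and all the derivatives that appear there are Frechet derivatives.*

Frechet derivatives of a support function are weak* strongly exposed points (see Phelps, 1993, Proposition 5.11). These points are therefore norm dense in the core of the pair game.

The next result marks the limits of Theorem 3.

**Theorem 5** *Let $\nu$ be the pair game, and give its core the norm topology.*

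*(i) The core has a dense $G_\delta$ subset whose elements $m$ are extreme points and satisfy $m(A)>\nu(A)$ whenever $0<P(A)<1$. No such $m$ is a Gateaux derivative, or the barycenter of a probability measure carried by Gateaux derivatives.*

*(ii) If $P(E)>0$, some core element agrees on $E$ with no extreme point of the core.*

*(iii) If $X\in BI(\Sigma)$, then $D\nu(X)$ agrees with $P$ on no coalition of positive measure.*

By point (i), the closed convex hull in Eq. (1) cannot in general be replaced by integral mixtures. This remains so if derivatives at non-injective functions are admitted and the game is totally monotone.

## 4 Injective Functions and Measure Games

### 4.1 Exact Agreement at Injective Functions

In view of Theorem 5(iii), one may ask whether any non-additive game allows exact agreement at the injective functions of Eq. (1). Such games exist, and their restriction to a finite algebra can be prescribed.

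Let $\Omega=[0,1)$ and let $P$ be Lebesgue measure. A *grid algebra* is an algebra generated by a partition of $\Omega$ into finitely many half-open intervals of equal length, called cells. A game is *normalized* if

$$0\le\nu(A)-\nu(B)\le P(A\setminus B)\qquad\text{whenever }B\subseteq A.$$

Any finite convex game can be placed on a grid algebra and normalized by adding a charge and rescaling.

**Theorem 6** *Every normalized convex game on a grid algebra extends to a normalized convex game $\nu$ on the Borel sets of $[0,1)$ with the following property. For all $m\in core(\nu)$ and $\varepsilon>0$, there exist $X\in BI(\Sigma)$ and a coalition $E$ with $P(E)>1-\varepsilon$ such that $D\nu(X)$ agrees with $m$ on $E$.*

The core densities of a normalized game lie in $[0,1]$, so these games also satisfy Eq. (3).

### 4.2 Measure Games

A *measure game* has the form $f\circ\mu$, where $\mu=(\mu_1,\dots,\mu_n)$ is a vector of non-atomic probability measures and $f$ is a real function on its range with $f(0)=0$. Put $\bar\mu=\mu_1+\dots+\mu_n$. These games behave in the opposite way.

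**Proposition 7** *Let $\nu=f\circ\mu$ be a convex, non-additive measure game with $f$ continuous. The union of the sets $\partial\nu(X)$, over all $X\in B(\Sigma)$ with a continuous distribution under $\bar\mu$, is nowhere dense in $core(\nu)$ for the norm topology. In particular, so is $\{D\nu(X):X\in BI(\Sigma)\}$.*

## 5 Concluding Remarks

The first two remarks concern related results, the third credits the ideas that we use, and the last lists open questions.

1. The study of extreme points of cores of infinite convex games goes back to Delbaen (1974). El Kaabouchi (1994) proved a version of Eq. (1) for Choquet capacities on compact metric spaces. For scalar measure games, the extreme points of the core are the rearrangements of one density (Ryff, 1967; see also Carlier and Dana, 2003). They then form a norm closed set, which is nowhere dense unless the game is additive. Proposition 7 carries the nowhere density of the derivatives over to vector measure games. Theorems 3 and 6 show that it does not follow from convexity.

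2. After a change of sign, cores of convex games are the base polytopes of Lovász (2023). Bérczi, Borbényi, Lovász and Tóth (2024) describe their exposed points for cycle matroids of graphings. Chen, Liu, Xiao and Zhang (2025) study when extreme points have densities with values in $\{0,1\}$. Bérczi, Imolay and Schweitzer (2026, Proposition 5.9) give a measurable matroid with an extreme point that does not come from a basis. These results concern the form of individual extreme points. Ours show that exposed points can reproduce every core element outside a small set, while forming a meager subset of the extreme points. Lemma 2(ii) is a known fact about measurable flows (Lovász, 2021; Yu, Zhang and Zhou, 2026, Lemma 3.4), and we include its short proof for completeness.

3. The pair game is a continuum version of the graph games of Deng and Papadimitriou (1994). The form of Theorem 3 is modeled on the Lusin theorem for gradients of Alberti (1991), which Döhrer (2026) extends to nonlocal gradients. Those theorems concern linear operators, whereas $D\nu(X)$ depends only on the order induced by $X$. Step 2 of Lemma 9 adapts a known principle of paired comparisons: smooth models, such as those of Thurstone (1927) and of Bradley and Terry, approximate all feasible mean scores (see Aldous and Kolesnik, 2018, for the latter model). The bookkeeping in Theorem 6 follows the construction of a simplex with dense extreme points by Poulsen (1961). Lemma 10 is the standard free expansion of a polymatroid (see Helgason, 1974). The argument about supporting functionals in Theorem 5(i) follows Phelps (1972).

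4. We do not know whether a non-additive, totally monotone game can have the property of Theorem 6. It would also be interesting to characterize the symmetric measures $Q$ whose games satisfy Eq. (3).

## 6 Proofs

### 6.1 Proof of Lemma 2

(i) View $\Omega$ as a compact group. Its characters are indexed by the finitely supported integer sequences $k$. If $c_k$ are the Fourier coefficients of $1_A$, then

$$\nu(A)=\sum_k\lambda_k|c_k|^2,\qquad \lambda_k=\exp\Big(-2\pi^2\sum_n k_n^2/n^2\Big).$$

Here $\lambda_0=1$, and $0<\lambda_k<1$ for $k\neq0$. Since $c_0=P(A)$ and $\sum_k|c_k|^2=P(A)$, the claim follows.

(ii) For bounded antisymmetric $u$ and integrable $X$, the symmetry of $Q$ gives

$$\int u\,\Delta X\,dQ=-2\int X\,Tu\,dP.\tag{4}$$

Also, $\nu(X)=\int\min\{X(\omega),X(\omega')\}\,dQ$ by Fubini's Theorem. Hence

$$\nu(X)=\int X\,dP-\frac12\int|\Delta X|\,dQ,\qquad \langle X,m_\varphi\rangle=\int X\,dP-\frac12\int\varphi\,\Delta X\,dQ.\tag{5}$$

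Thus $\langle X,m_\varphi\rangle\ge\nu(X)$, with equality for $\varphi=\operatorname{sgn}\Delta X$. The transfers form a convex, weak* compact subset of $L^\infty(Q)$, and $\varphi\mapsto m_\varphi$ is affine and weak* continuous by Eq. (5). Its image is therefore a convex, weak* compact set with the same support function as the core. So the two sets coincide.

(iii) By (i), $P(X=t)^2\le\nu(X=t)\le Q(\Delta X=0)=0$ for all $t$. Let $m=m_{\operatorname{sgn}\Delta X}$. The quantity $|x+y|-|x|-y\operatorname{sgn}x$ vanishes if $|y|\le|x|$, and always lies in $[0,2|y|]$. Eq. (5) then gives

$$0\le\nu(X)+\langle Y,m\rangle-\nu(X+Y)\le2\|Y\|\,Q(|\Delta X|\le2\|Y\|)=o(\|Y\|).\qquad\blacksquare$$

### 6.2 Proof of Theorem 3

Let $\Gamma$ be the standard normal law, and set $Z_n(\omega)=n\omega_n$. The first lemma says that $\Delta Z_n$ acts asymptotically as independent noise.

**Lemma 8** *Let $u$ and $t$ be bounded functions on $\Omega\times\Omega$, and let $I\subseteq\mathbb R$ be an interval. Then*

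$$T\big(u\,1_I(t+\Delta Z_n)\big)\to T\big(u\,\Gamma(I-t)\big)\quad\text{in }L^1(P).$$

**Proof.** By linearity we may assume that $u\ge0$ and that $I$ is a left half-line. We have $\Delta Z_n=\xi_n$ unless $\omega_n+\xi_n/n\notin[0,1)$, an event of probability at most $1/n$. So it suffices to prove that

$$\mathbb E[u\,1_I(t+\xi_n)\mid\omega]\to\mathbb E[u\,\Gamma(I-t)\mid\omega]\quad\text{in }L^1$$

for all bounded functions $u\geq 0$ and $t$ of $(\omega,\xi_1,\xi_2,\dots)$.

If $t$ is constant and $u$ depends only on $\omega,\xi_1,\dots,\xi_k$, the two sides are equal for $n>k$. Approximation of $u$ in $L^1$ gives the claim for constant $t$ and any $u$. Linearity gives it for simple $t$. A general $t$ lies between two simple functions that are uniformly as close as we wish. Since $1_I$ is monotone and $t\mapsto\Gamma(I-t)$ is Lipschitz, the claim follows. ■

The second lemma makes a transfer follow an order on most of the matches not yet ordered, while changing the payoffs of few players.

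**Lemma 9** *Let $U$ be a simple function, $\varphi$ a transfer, and $0<\varepsilon<1/8$. There exist a simple function $V$ and a transfer $\psi$ such that*

*(a) $\psi=\varphi$ on $\{\Delta U\ne0\}$, and $\psi=\operatorname{sgn}\Delta V$ on $\{\Delta U=0,\ \Delta V\ne0\}$;*

*(b) $Q(\Delta V=0)<\varepsilon$;*

*(c) $P(T\psi\ne T\varphi)<8\varepsilon$.*

**Proof.** Let $R=\{\Delta U=0\}$, a symmetric set.

*Step 1. A small coalition that will absorb the errors.* Let $A$ be the intersection of $\{T(1_R(1-\varphi))=0\}$ with a level set of $U$. Then $\varphi=1$ holds $Q$-a.e. on $A\times A$. By antisymmetry, so does $\varphi=-1$. Hence $\nu(A)=0$, and $P(A)=0$ by Lemma 2(i). The same argument applies to $1+\varphi$. Thus both functions $T(1_R(1\pm\varphi))$ are positive a.e.

Let $S_k$ be the set of $\omega$ for which the fractional part of $k\omega_1$ is less than $\varepsilon$. Then $P(S_k)=\varepsilon$. As functions of $\omega_1$, the indicators $1_{S_k}$ converge weak* in $L^\infty[0,1)$ to the constant $\varepsilon$. The first marginal of each $Q_\omega$ is absolutely continuous. Hence, for every $\omega$,

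$$T\big(1_{R\cap(\Omega\times S_k)}(1\pm\varphi)\big)(\omega)\to\varepsilon\,T\big(1_R(1\pm\varphi)\big)(\omega).$$

Fix $S=S_k$ such that both functions on the left are positive on a set of measure greater than $1-\varepsilon$. Remove $S$ from that set and call the remainder $G_0$, so that $P(G_0)>1-2\varepsilon$. Put

$$L=R\cap(G_0\times S),\qquad q=T1_L,\qquad c=T(1_L\varphi)/q\quad\text{on }G_0.$$

On $G_0$ we have $q>0$ and $|c|<1$. The set $L$ is disjoint from its transpose. We may therefore define a transfer $\varphi_1$ by

$$\varphi_1(\omega,\omega')=c(\omega)=-\varphi_1(\omega',\omega)\quad\text{for }(\omega,\omega')\in L,$$

and $\varphi_1=\varphi$ elsewhere. Then $\varphi_1=\varphi$ off $R$, and

$$T\varphi_1=T\varphi\quad\text{on }G_0.\tag{6}$$

Let $w=q(1-|c|)$, and choose $w_0>0$ with $P(G_0\cap\{w\ge w_0\})>1-3\varepsilon$. Set $I_+=(0,\varepsilon^2)$, $I_-=(-\varepsilon^2,0)$, and

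$$M=\frac1{\varepsilon w_0},\qquad \kappa=\frac{w_0}2\min_{|t|\le2M}\Gamma(I_+-t)>0,\qquad\delta=\Big(\frac{\varepsilon\kappa}4\Big)^2.$$

*Step 2. An approximate solution with noise.* Let $\Psi(t)=\mathbb E|t+\xi_1|$. This function is convex and satisfies $|t|\le\Psi(t)\le|t|+1$. Its derivative is the odd function $F(t)=\mathbb E\operatorname{sgn}(t+\xi_1)$. On $L^2(P)$ consider

$$J(a)=\int_R\big(\Psi(\Delta a)-\varphi_1\Delta a\big)\,dQ+\delta\int a^2\,dP.$$

The first integrand is at least $(1-|\varphi_1|)|\Delta a|\ge0$. Hence $J$ is convex, continuous and coercive, and it has a minimizer $a$. From $J(a)\le J(0)\le1$ we get

$$\int(1-|\varphi_1|)|\Delta a|\,1_L\,dQ\le1,\qquad\delta\|a\|_2^2\le1.\tag{7}$$

By Eq. (4), the first-order condition is $T\big(1_R(F(\Delta a)-\varphi_1)\big)=\delta a$ a.e. In particular, we may take $a$ bounded. Moreover,

$$\big\|T\big(1_R(F(\Delta a)-\varphi_1)\big)\big\|_1\le\sqrt\delta=\varepsilon\kappa/4.\tag{8}$$

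Let $\beta=T(1_L|\Delta a|)/q$ on $G_0$. The first inequality in (7) reads $\int_{G_0}w\beta\,dP\le1$. By Markov's inequality, the set

$$G_1=\{\omega\in G_0:w\ge w_0,\ \beta\le M\}$$

has measure greater than $1-4\varepsilon$. A second use of that inequality gives $T(1_L1_{\{|\Delta a|\le2M\}})\ge q/2\ge w_0/2$ on $G_1$. Since $\Gamma$ is symmetric, we conclude that

$$T\big(1_L\,\Gamma(I_\pm-\Delta a)\big)\ge\kappa\quad\text{on }G_1.\tag{9}$$

*Step 3. Replacing the noise by a coordinate.* For $Y=a+Z_n$, define

$$e=T\big(1_R(\varphi_1-\operatorname{sgn}\Delta Y)\big),\qquad L_\pm=L\cap\{\Delta Y\in I_\pm\},\qquad q_\pm=T1_{L_\pm}.$$

Apply Lemma 8 with $t=\Delta a$. As $n\to\infty$, the function $e$ converges in $L^1$ to $T(1_R(\varphi_1-F(\Delta a)))$, and $q_\pm$ converges in $L^1$ to the left side of (9). The probability $Q(|\Delta Y|<\varepsilon)$ converges to a limit that is at most $2\varepsilon/\sqrt{2\pi}<\varepsilon$. By (8) and (9), we can fix $n$ such that

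$$\|e\|_1<\varepsilon\kappa/2,\qquad P\big(G_1\cap\{\min(q_+,q_-)<\kappa/2\}\big)<\varepsilon,\qquad Q(|\Delta Y|<\varepsilon)<\varepsilon.$$

The first inequality gives $P(|e|>\kappa/2)<\varepsilon$.

Averaging over $s\in[0,\varepsilon)$, we find $s$ such that $P\big(\operatorname{dist}(Y,s+\varepsilon\mathbb Z)<\varepsilon^2\big)\le2\varepsilon$. Set

$$V=\lfloor(Y-s)/\varepsilon\rfloor.$$

This function is simple because $Y$ is bounded. It satisfies (b) because $\Delta V=0$ implies $|\Delta Y|<\varepsilon$. The set

$$G_2=\{\omega\in G_1:\ \min(q_+,q_-)\ge\kappa/2\ge|e|,\ \ \operatorname{dist}(Y,s+\varepsilon\mathbb Z)\ge\varepsilon^2\}$$

has measure greater than $1-8\varepsilon$.

*Step 4. Cancelling the error.* Write $e=e^+-e^-$ for the decomposition into positive and negative parts. For $\omega\in G_2$, put

$$\psi(\omega,\omega')=\begin{cases}-1+e^+(\omega)/q_-(\omega)&\text{if }(\omega,\omega')\in L_-,\\ \phantom{-}1-e^-(\omega)/q_+(\omega)&\text{if }(\omega,\omega')\in L_+,\end{cases}$$

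and define $\psi$ on the transposed pairs by antisymmetry. These values lie in $[-1,1]$. On the rest of $R$ put $\psi=\operatorname{sgn}\Delta Y$, and off $R$ put $\psi=\varphi$. Then $\psi$ is a transfer.

On the pairs in the display, $|\Delta Y|<\varepsilon^2$, while $Y(\omega)$ is at distance at least $\varepsilon^2$ from $s+\varepsilon\mathbb Z$. So $\Delta V=0$ on these pairs and on their transposes. Since $\operatorname{sgn}\Delta Y=\operatorname{sgn}\Delta V$ wherever $\Delta V\ne0$, point (a) holds.

The transposed pairs have their first member in $S$, which is disjoint from $G_2$. Hence, on $G_2$,

$$T\psi=T(1_{R^c}\varphi)+T(1_R\operatorname{sgn}\Delta Y)+e^+-e^-=T\varphi_1=T\varphi,$$

where the last equality is Eq. (6). This proves (c). ■

**Proof of Theorem 3.** Assume $\varepsilon<1$, write $m=m_{\varphi_0}$, and set $U_0=0$ and $\varepsilon_k=2^{-k-4}\varepsilon$. We construct simple functions $U_k$ and transfers $\varphi_k$ such that

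$$\varphi_k=\operatorname{sgn}\Delta U_k\quad\text{on }\{\Delta U_k\ne0\}.\tag{10}$$

Given $U_k$ and $\varphi_k$, Lemma 9 with $\varepsilon_k$ yields a simple function $V_k$ and a transfer $\varphi_{k+1}$. Let $\gamma_k$ be the minimum of $1$ and of all nonzero values of $|\Delta U_j|$, $j\le k$. Choose $\eta_k>0$ with $\eta_k\|V_k\|\le2^{-k-3}\gamma_k$, and put $U_{k+1}=U_k+\eta_kV_k$.

The sign of $\Delta U_{k+1}$ is that of $\Delta U_k$ where $\Delta U_k\neq0$, and that of $\Delta V_k$ elsewhere. So (a) gives Eq. (10) for $k+1$, and (b) gives $Q(\Delta U_{k+1}=0)<\varepsilon_k$.

The functions $U_k$ converge uniformly to some $X\in B(\Sigma)$, with $\|X-U_k\|\le\gamma_k/4$. Therefore $\operatorname{sgn}\Delta X=\operatorname{sgn}\Delta U_k=\varphi_k$ on $\{\Delta U_k\ne0\}$. It follows that $X$ has no ties and that $\varphi_k\to\operatorname{sgn}\Delta X$ in $L^1(Q)$.

Let $E$ be the set on which all the functions $T\varphi_k$ coincide. By (c), $P(E^c)<\sum_k8\varepsilon_k=\varepsilon$. Almost everywhere on $E$ we have $T\operatorname{sgn}\Delta X=T\varphi_0$. Lemma 2(iii) completes the proof. ■

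### 6.3 Proof of Corollary 4

Core densities lie in $[0,2]$. So the function $X$ of Theorem 3 satisfies $\|D\nu(X)-m\|\le2\varepsilon$. By Lemma 1(iii), there are injective functions $X_j$ that converge uniformly to $X$. As $X$ has no ties, $\operatorname{sgn}\Delta X_j\to\operatorname{sgn}\Delta X$ holds $Q$-a.e. By Lemma 2(iii), the $D\nu(X_j)$ are Frechet derivatives, and they converge in norm to $D\nu(X)$. ■

### 6.4 Proof of Theorem 5

Write $K=core(\nu)$.

(i) The set $K$ is weakly compact in the separable space $L^1(P)$. So it is complete in norm, and its weak topology is given by a metric $d$. The non-extreme points form the union over $k$ of the sets

$$\{(m_1+m_2)/2:\ m_1,m_2\in K,\ d(m_1,m_2)\ge1/k\},$$

which are weakly compact and hence norm closed. Thus the extreme points form a $G_\delta$ set, which is dense by Corollary 4.

Let $C_k$ be the set of $m\in K$ for which there is a function $0\le Y\le1$ with

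$$\langle Y,m\rangle\le\langle Y,m'\rangle\ \text{ for all }m'\in K,\qquad\langle Y,P-m\rangle\ge1/k.$$

This set is closed. Indeed, let $m_j\to m$ in norm, with corresponding functions $Y_j$. A subsequence of $(Y_j)$ converges weak* in $L^\infty(P)$, and both conditions pass to the limit.

The set $C_k$ also has empty interior. For, let $m\in K$ and $0<t<1$. If $(1-t)m+tP$ minimizes $\langle Y,\cdot\rangle$ on $K$, then so does $P$. Hence $(1-t)m+tP\notin C_k$.

By Baire's Theorem, the extreme points outside $\bigcup_kC_k$ form a dense $G_\delta$ set. Let $m$ belong to it. If $m$ were tight on some $A$ with $0<P(A)<1$, then $Y=1_A$ would place $m$ in some $C_k$, by Lemma 2(i). So $m(A)>\nu(A)$ for all such $A$.

If $m\in\partial\nu(X)$, Lemma 1(ii) now forces $X$ to be $P$-a.e. constant. In that case $\partial\nu(X)=K$, which is not a singleton because $\nu$ is not additive. Hence $m$ is not a Gateaux derivative. Finally, the only probability measure on a compact convex metrizable set whose barycenter is a given extreme point is the Dirac mass at that point (Phelps, 2001, Proposition 1.4).

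(ii) Suppose that every core element agrees on $E$ with an extreme point. Let $m_1,m_2\in K$ be tight on $E$, and let $m$ be an extreme point that agrees with $(m_1+m_2)/2$ on $E$. Then $m$ is tight on $E$ as well. Define $m_i'(A)=m_i(A\cap E)+m(A\setminus E)$. We have $m_i'(\Omega)=\nu(\Omega)$ and

$$m_i'(A)=m_i(A\cap E)+m(A\cup E)-m(E)\ge\nu(A\cap E)+\nu(A\cup E)-\nu(E)\ge\nu(A).$$

So $m_1',m_2'\in K$, and their average is $m$. Hence $m_1$ and $m_2$ agree on $E$.

By Lemma 1(i), for each $A\subseteq E$ some core element is tight on both $A$ and $E$. It follows that $\nu$ is additive on the subsets of $E$, that is, $Q(A\times(E\setminus A))=0$ for all $A\subseteq E$. Apply this to $A=E\cap\{\omega_1<r\}$ for all rational $r$. Since $Q(\omega_1=\omega_1')=0$, we obtain $\nu(E)=0$, and so $P(E)=0$.

(iii) Let $X\in BI(\Sigma)$. The density of $D\nu(X)$ at $\omega$ is $2Q_\omega(X>X(\omega))$. Suppose, to the contrary, that

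$$Q_\omega\big(X\le X(\omega)\big)=1/2\tag{11}$$

on a set of positive measure.

For an open interval $I$ with rational endpoints, the set $A=\{\omega:X(\omega)\in I,\ Q_\omega(X\in I)=0\}$ satisfies $\nu(A)=0$, and hence $P(A)=0$. So, for almost every $\omega$, the value $X(\omega)$ lies in the support of the law of $X$ under $Q_\omega$.

Write $\omega=(z,y)$, where $z\in[0,1)^2$ consists of the first two coordinates. By Fubini's Theorem we can fix $y$ and a set $Z$ of positive area such that Eq. (11) and the support condition hold at $(z,y)$ for all $z\in Z$.

Let $\lambda=\int Q_{(z,y)}\,dz$, a non-atomic probability measure. The density of $Q_{(z,y)}$ with respect to $\lambda$ at $(z',y')$ is $\rho(z'-z)$, where $\rho$ is a periodized Gaussian density. The function $\rho$ is real analytic on $\mathbb R^2$ and has a positive minimum.

The function $G(t)=\lambda(X\le t)$ is continuous because $X$ is injective. Hence $W=G\circ X$ is uniform on $[0,1]$ under $\lambda$. Also, $G$ takes each value at most twice on the support of the law of $X$ under $\lambda$, which is the same as its support under $Q_{(z,y)}$. So $H(z)=W(z,y)$ takes each value at most twice on $Z$. Define

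$$\Phi(z,s)=\int_{\{W\le s\}}\rho(z'-z)\,\lambda(dz',dy'),\qquad z\in\mathbb R^2,\ s\in[0,1].$$

This function is real analytic in $z$, and each of its $z$-derivatives $\partial^\alpha\Phi$ is Lipschitz in $(z,s)$. The sets $\{W\le H(z)\}$ and $\{X\le X(z,y)\}$ differ by a $\lambda$-null set. So Eq. (11) says that $\Phi(z,H(z))=1/2$ on $Z$. For $z,\tilde z\in Z$ we deduce

$$(\min\rho)\,|H(z)-H(\tilde z)|\le|\Phi(z,H(z))-\Phi(z,H(\tilde z))|=|\Phi(\tilde z,H(\tilde z))-\Phi(z,H(\tilde z))|\le C|z-\tilde z|$$

for some constant $C$. Extend $H|_Z$ to a Lipschitz function from $\mathbb R^2$ to $[0,1]$, again denoted by $H$. The coarea formula (see Evans and Gariepy, 1992) gives

$$\int_Z|\nabla H|\,dz=\int\mathcal H^1\big(Z\cap H^{-1}(s)\big)\,ds=0.$$

Thus $H$ is differentiable with $\nabla H=0$ at almost every $z\in Z$. At such a point, the Lipschitz function $z\mapsto(\partial^\alpha\Phi)(z,H(z))$ has gradient $(\nabla_z\partial^\alpha\Phi)(z,H(z))$. The gradient of a Lipschitz function vanishes a.e. on each of its level sets. By induction on $|\alpha|$, for almost every $z\in Z$ we have

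$$(\partial^\alpha\Phi)(z,H(z))=0\quad\text{for all }\alpha\ne0.$$

For such $z$, analyticity gives $\Phi(\cdot,H(z))\equiv1/2$. Since $\int_{[0,1)^2}\Phi(\tilde z,s)\,d\tilde z=s$, we get $H(z)=1/2$. So $H$ is a.e. constant on $Z$, although it takes each value at most twice there. This is a contradiction. ■

### 6.5 Proof of Theorem 6

Let $\nu$ be a normalized convex game on a grid algebra $\mathcal A$. We identify its core with a set of $\mathcal A$-measurable densities, and write $h(A)=\int_Ah\,dP$. These densities take values in $[0,1]$, because

$$0\le\nu(A)\le h(A)\le\nu(\Omega)-\nu(A^c)\le P(A).$$

Let $\mathcal A^N$ be the grid algebra obtained by cutting each cell into $N$ equal subcells. We use two ways of extending $\nu$ to $\mathcal A^N$.

**Lemma 10** *For every $N$, the game $\nu$ has a normalized convex extension $\nu'$ to $\mathcal A^N$ whose core contains every $\mathcal A^N$-measurable $h:\Omega\to[0,1]$ with $\mathbb E[h\mid\mathcal A]\in core(\nu)$.*

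**Proof.** Set $\nu'(A)=\max_{E\in\mathcal A}[\nu(E)-P(E\setminus A)]$. For $A\in\mathcal A$ we have $\nu(E)-P(E\setminus A)\le\nu(E\cap A)\le\nu(A)$, so $\nu'$ extends $\nu$. It is clearly normalized. Its convexity follows from that of $\nu$ and the pointwise inequality

$$1_{(E\cup F)\setminus(A\cup B)}+1_{(E\cap F)\setminus(A\cap B)}\le1_{E\setminus A}+1_{F\setminus B}.$$

Finally, for $h$ as in the statement, $h(A)\ge h(E)-h(E\setminus A)\ge\nu(E)-P(E\setminus A)$ for all $E\in\mathcal A$. ■

**Lemma 11** *Let $g\in core(\nu)$ be tight on a chain $\mathcal C\subseteq\mathcal A$, and let $\delta>0$. For all large $N$, the game $\nu$ has a normalized convex extension $\nu'$ to $\mathcal A^N$ such that $core(\nu)\subseteq core(\nu')$, and such that some $v\in core(\nu')$ with $\|v-g\|_1<\delta$ is tight on a maximal chain of $\mathcal A^N$ containing $\mathcal C$.*

**Proof.** We may assume that $\mathcal C$ is $\varnothing=C_0\subset\dots\subset C_p=\Omega$. Let $r$ be the number of cells. An ordering $\sigma$ gives cell $i$ the position $\sigma(i)\in\{1,\dots,r\}$, and $v_\sigma$ denotes its marginal vector. Call $\sigma$ compatible if every $C_j$ is an initial segment.

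The core elements that are tight on $\mathcal C$ form a face of the core. By Shapley's Theorem, each vertex of this face is tight on some maximal chain $\{A_l\}$. It is then tight on the sets $C_{j-1}\cup(C_j\cap A_l)$, which form a maximal chain containing $\mathcal C$. Hence $g$ is a convex combination $\sum_\sigma\alpha_\sigma v_\sigma$ over compatible orderings.

Label the subcells of cell $i$ as $(i,l)$, with $l=0,\dots,N-1$. For $A\in\mathcal A^N$, let $A^{\sigma,l}$ be the union of the cells $i$ whose subcell $(i,\,l+\sigma(i)\bmod N)$ lies in $A$. Define

$$\nu'(A)=\frac1N\sum_\sigma\alpha_\sigma\sum_{l=0}^{N-1}\nu(A^{\sigma,l}).$$

Each map $A\mapsto A^{\sigma,l}$ is a Boolean homomorphism that fixes $\mathcal A$. So $\nu'$ is convex and extends $\nu$. For every $\mathcal A$-measurable $h$ we have $\frac1N\sum_lh(A^{\sigma,l})=h(A)$. Taking $h=1$ shows that $\nu'$ is normalized. Taking $h\in core(\nu)$ shows that $h\in core(\nu')$.

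Order the subcells $(i,l)$ first by the index $j$ of the block $C_j\setminus C_{j-1}$ that contains them, then by $l$, and break ties arbitrarily. Let $v$ be the marginal vector of $\nu'$ for this ordering. Its maximal chain contains $\mathcal C$.

Take a subcell $(i,k)$ with $r\le k<N-r$. For each $\sigma$, it affects only the term $l=k-\sigma(i)$ in the definition of $\nu'$. That term involves the subcells $(i',\,k-\sigma(i)+\sigma(i'))$, and no reduction modulo $N$ occurs. As $\sigma$ is compatible, our ordering arranges these subcells exactly as $\sigma$ arranges the cells. So the density of $v$ on $(i,k)$ is $\sum_\sigma\alpha_\sigma v_\sigma=g$. It follows that $\|v-g\|_1\le2r/N$. ■

**Proof of Theorem 6.** Starting from the given game $\nu_0$ on $\Sigma_0$, we define successive extensions $\nu_n$ to grid algebras $\Sigma_n$. Their cores $K_n$ will increase with $n$.

Once $\nu_j$ is defined, choose for each chain $\mathcal C\subseteq\Sigma_j$ a countable dense subset of $\{g\in K_j:g\text{ is tight on }\mathcal C\}$. List all the resulting pairs as $(\mathcal C_{j,i},g_{j,i})$, $i\ge0$. Fix in advance a map $n\mapsto(j(n),i(n))$ on the odd positive integers that takes every value infinitely often and satisfies $j(n)\le n$.

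- For even $n$, obtain $\nu_{n+1}$ from Lemma 10 with $N=n+2$.
- For odd $n$, obtain $\nu_{n+1}$ from Lemma 11 with the pair indexed by $(j(n),i(n))$ and with $\delta=1/n$.

The resulting game on $\bigcup_n\Sigma_n$ satisfies $|\nu(A)-\nu(B)|\le P(A\triangle B)$. So it extends by continuity to a normalized convex game $\nu$ on $\Sigma$, which is bounded and continuous. Let $K$ be its core, a weakly compact set of densities with values in $[0,1]$. Write $\mathbb E_n$ for conditional expectation given $\Sigma_n$. Then $K_n\subseteq K$ and $\mathbb E_nK\subseteq K_n$.

In the first two steps below, $h\in K$ is tight on a finite chain $\mathcal C\subseteq\bigcup_n\Sigma_n$.

*Step 1. For all $k$ and $\delta>0$, some $h'\in K$ with $\|h'-h\|_1<\delta$ is tight on a maximal chain of some $\Sigma_n$, $n\ge k$, that contains $\mathcal C$.*

For large $j$, the function $\mathbb E_jh\in K_j$ is tight on $\mathcal C$ and is within $\delta/3$ of $h$. Some listed pair $(\mathcal C,g)$ has $g$ within $\delta/3$ of $\mathbb E_jh$. This pair is treated at an odd stage $n>\max(k,3/\delta)$, and the vector $v$ of Lemma 11 serves as $h'$.

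*Step 2. Let $g\in K$ and $b=1_{\{h>g\}}$. Define $p:\Omega\to[0,1]$ by $h=(1-p)g+pb$, with $p=0$ where $h=g$. For large even $n$ there are sets $W_n$ and elements $h^n\in K$, tight on $\mathcal C$, such that*

$$\int_{W_n^c}|h^n-g|\,dP\to0,\qquad P(W_n\cap A)\to\int_Ap\,dP\quad\text{for all }A\in\Sigma.$$

Let $N=n+2$. In each cell of $\Sigma_n$, let $W_n$ consist of the first $\lfloor N\,\mathbb E_np\rfloor$ subcells. Then $\mathbb E_n1_{W_n}\to p$ in $L^1$. Together with $\mathbb E_n1_A\to1_A$, this gives the second limit.

Let $f_n$ equal $\mathbb E_nb$ on $W_n$ and $\mathbb E_ng$ elsewhere. Then $\mathbb E_nf_n\to pb+(1-p)g=h$ in $L^1$. On each cell of $\Sigma_n$, replace $f_n$ by a convex combination of $f_n$ and one of the constants $0$ and $1$, chosen so that its mean on the cell becomes $\mathbb E_nh$. Call the result $h^n$.

This function is $\Sigma_{n+1}$-measurable, takes values in $[0,1]$, and satisfies $\mathbb E_nh^n=\mathbb E_nh$. So $h^n\in K_{n+1}$ by Lemma 10, and $h^n$ is tight on $\mathcal C$ once $\mathcal C\subseteq\Sigma_n$. As $h^n-f_n$ has constant sign on each cell of $\Sigma_n$,

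$$\|h^n-f_n\|_1=\|\mathbb E_nh-\mathbb E_nf_n\|_1\to0.$$

Since $f_n=\mathbb E_ng$ off $W_n$, the first limit follows.

*Step 3. Iteration.* Let $g\in K$ be the density of $m$. Choose $\eta\in(0,1/2)$ such that

$$S_0=\{0<g<\eta\}\cup\{1-\eta<g<1\}$$

has measure less than $\varepsilon/2$. In Step 2, $p=(h-g)/(1-g)$ where $h>g$, and $p=(g-h)/g$ where $h<g$. Hence, whatever $h$ is,

$$p\le|h-g|/\eta\quad\text{off }S_0.\tag{12}$$

Put $\delta_k=2^{-k-2}\eta\varepsilon$, $h_0=g$ and $\mathcal C_0=\{\varnothing,\Omega\}$. Suppose that $h_k\in K$ is tight on a finite chain $\mathcal C_k\subseteq\bigcup_n\Sigma_n$, that $S_k\supseteq S_0$, and that

$$\int_{S_k^c}|h_k-g|\,dP<\delta_k.\tag{13}$$

By Step 2 and (12), there are a set $W$ and an element $h'\in K$, tight on $\mathcal C_k$, with

$$P(W\setminus S_k)<\delta_k/\eta,\qquad\int_{W^c}|h'-g|\,dP<\delta_{k+1}/2.$$

Set $S_{k+1}=S_k\cup W$. By Step 1, some $h_{k+1}\in K$ within $\delta_{k+1}/2$ of $h'$ is tight on a maximal chain $\mathcal C_{k+1}\supseteq\mathcal C_k$ of some $\Sigma_n$ with $n\ge k$. Then (13) holds for $k+1$.

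The set $S=\bigcup_kS_k$ has measure less than $\varepsilon/2+\sum_k\delta_k/\eta=\varepsilon$. Let $h\in K$ be a weak cluster point of $(h_k)$. By (13), $h=g$ a.e. on $E=S^c$. Moreover, $h$ is tight on the countable chain $\bigcup_k\mathcal C_k$, which separates the points of $\Omega$. Enumerate this chain as $\{A_j\}_{j\ge1}$, and set

$$X=\sum_j2^{-j}1_{A_j}.$$

If $\omega\in A_j$ and $\omega'\notin A_j$, every member of the chain that contains $\omega'$ also contains $\omega$. Hence $X(\omega)>X(\omega')$, and $X$ is injective. For every $m'\in K$,

$$\langle X,h\rangle=\sum_j2^{-j}\nu(A_j)\le\langle X,m'\rangle.$$

By Lemma 1, $h=D\nu(X)$. ■

### 6.6 Proof of Proposition 7

The game is bounded and continuous. If $\bar\mu(A)=0$ and $m\in core(\nu)$, then $m(A)\ge0$ and $m(A^c)\ge\nu(\Omega)$, so $m(A)=0$. Hence the core is a subset of $L^1(\bar\mu)$, and it is norm separable.

Let $\Lambda$ be the family of sets on which all core elements are tight. By Lemma 1(i),

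$$A\in\Lambda\iff\nu(A)+\nu(A^c)=\nu(\Omega).\tag{14}$$

So $\Lambda$ is closed under complements, as well as under finite unions. It is closed under monotone limits because $f$ is continuous. Thus $\Lambda$ is a $\sigma$-algebra.

Let $m^\circ$ be a convex combination, with positive weights, of a dense sequence in the core. The elements $m^*=(1-t)m+tm^\circ$, with $m\in core(\nu)$ and $0<t<1$, are dense in the core, and each of them is tight only on $\Lambda$. It suffices to show that no such $m^*$ is a norm limit of elements $m_j\in\partial\nu(X_j)$, where each $X_j$ has a continuous distribution.

Suppose that it is. The function $t\mapsto m_j(X_j\ge t)-\nu(X_j\ge t)$ is continuous, so it vanishes identically by Lemma 1(ii). Fix $k$. The upper level sets of $X_j$ then give a partition $E^j_1,\dots,E^j_k$ into sets of equal $\bar\mu$-measure, such that $m_j$ is tight on each $E_1^j\cup\dots\cup E_i^j$.

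By Dvoretzky, Wald and Wolfowitz (1951), for a non-atomic finite-dimensional vector measure $\theta$, the set of tuples $(\theta(E_1),\dots,\theta(E_k))$ over all partitions of $\Omega$ is compact. Apply this to $\theta=(\mu,m^*)$. Since $\|m_j-m^*\|\to0$ and $f$ is continuous, we obtain a partition $E_1,\dots,E_k$ into sets of equal $\bar\mu$-measure, such that $m^*$ is tight on each $E_1\cup\dots\cup E_i$. All the $E_i$ then belong to $\Lambda$.

As $k$ is arbitrary, $\mu$ is non-atomic on $\Lambda$. By the Lyapunov Theorem, some member of $\Lambda$ has $\mu$-measure $\mu(\Omega)/2$. By (14), every set of that measure belongs to $\Lambda$.

Now take any $A\in\Sigma$. Split $A$ into two sets $A_1,A_2$ of equal $\mu$-measure, and split $A^c$ likewise into $B_1,B_2$. Then

$$A_i=(A_i\cup B_1)\cap(A_i\cup B_2)\in\Lambda\qquad(i=1,2),$$

and so $A\in\Lambda$. Thus $\Lambda=\Sigma$ and $\nu$ is additive, contrary to the assumption. ■
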